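# Inverse Optimization with Objective Noise of Unknown Distribution: Minimax Rates and Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven inverse optimization often has to explain decisions that were optimal for a randomly perturbed objective. A Fenchel-Young (FY) loss is correctly specified for such data when its regularizer matches the distribution of the perturbation, which is rarely known. We study bounded linear objectives with $p$ parameters and $d$ decision variables, over arbitrary known compact convex regions that may change with the context. The objective noise is independent of the context and lies within a known radius $R$ with probability $1-1/n$. Its distribution is otherwise arbitrary, and decisions may also carry sub-Gaussian measurement error. From $n$ observations we construct a finite-sample confidence set for the normalized parameter. Under a quadratic identification condition with modulus $\mu$, its radius is $O\big(\mu^{-1}\sqrt{(p\log n+d\log(Rn))/n}\big)$, with no smoothness assumption. We prove a matching lower bound, logarithm included, for fixed $p$, $d\ge3$, small $\mu$ and Gaussian measurement error, when $R\ge n$ and $C\log n\le d\log R\le n\mu^2$. The general method takes time exponential in $p+d$. A sorting variant runs in polynomial time, with a nearly parametric rate, when the rows of the feature matrix and the feasible region are mutually independent.

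## 1. Introduction

Inverse optimization recovers the objective of a decision maker from observed decisions (Ahuja and Orlin 2001). In many applications the analyst sees only part of that objective. A driver responds to recorded link attributes, such as length and tolls, and also to delays that are not recorded. These delays can be correlated across links, multimodal and heavy-tailed. The observed route is then optimal for a cost vector that contains noise of unknown distribution.

Li, Wu and Mao (2025) connected inverse optimization with the FY loss. Their theory treats noise added to the decision, and their Remark 1 leaves noise in the objective to experiments. The second model poses a new difficulty. Each noise distribution induces its own regularizer (Berthet et al. 2020), so a FY loss with a fixed regularizer is generally misspecified. The missing regularizer is a convex function of $d$ variables, and it changes with the feasible region. Kernel methods can avoid estimating it, but they need smoothness that grows with the dimension. This raises the question of how much data it costs not to know the noise distribution.

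In this paper, we answer this question for bounded linear objectives and noise that is independent of the context. Throughout, $R$ bounds the scale of the noise and $\mu$ is the identification modulus in Assumption 3.

1. **Upper bound (Theorem 1).** We give a confidence set that is valid in finite samples, whether or not the parameter is identified. Under Assumption 3 its radius is $O\big(\mu^{-1}\sqrt{(p\log n+d\log(Rn))/n}\big)$, and $\mu$ need not be known. For given $\mu$, the required sample size is thus nearly linear in $p+d$. The computation is exponential in $p+d$.
2. **Matching lower bound (Theorem 2).** For fixed $p$, with Gaussian measurement error and in the range stated in the abstract, the minimax error over context-dependent feasible regions has order $\mu^{-1}\sqrt{d\log R/n}$. In particular, the exact rate $n^{-1/2}$ is not uniformly attainable when $R$ is a large power of $n$.
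3. **Polynomial time (Theorem 3).** Suppose the rows of the feature matrix and the feasible region are mutually independent. Under Assumption 3, a sorting method has error $O\big(\mu^{-1}\sqrt{dp\log n/n}\big)$ once $n$ exceeds a polynomial in $d$, $p$ and $1/\mu$.

The method never estimates the noise distribution. The FY gradient subtracts a prediction from the observed *decision*, whereas we subtract a prediction from the *features*. That prediction need not be accurate. It only has to satisfy one inequality, which is linear in the noise distribution and can therefore be enforced one noise value at a time.

### 1.1. Related Work

**Inverse Optimization.** Aswani et al. (2018) prove consistency under noisy decisions, and Fatemi et al. (2026) give tight bounds for noiseless data. Chan et al. (2026) build Bayesian credible regions under a specified noise model. FY losses are due to Blondel et al. (2020), and Lin et al. (2026) prove asymptotic normality of the FY estimator with a specified regularizer. The correspondence between random perturbation and regularization appears in Hofbauer and Sandholm (2002) and Berthet et al. (2020).

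**Semiparametric Choice.** On a simplex, our model is multinomial choice with unknown error distribution. Manski (1975) and Fox (2007) use independent identically distributed or exchangeable errors. Root-$n$ estimation is classical for two alternatives (Sherman 1993). For more alternatives and arbitrary correlation, Lee (1995), Ahn et al. (2018) and Ouyang and Yang (2024) obtain root-$n$ limits in fixed dimension by kernel smoothing. Under their smoothness conditions these rates are better than ours by a logarithmic factor. Shi et al. (2018) and Bao et al. (2026) exploit convexity of the expected optimal value, which is also our starting point. We know of no earlier nearly parametric bound that is free of smoothness, polynomial in the dimension, and valid for general context-dependent feasible regions.

**Techniques.** Residualizing covariates goes back to Robinson (1988), and doing so by sorting to Yatchew (1997). Athey et al. (2018), Hirshberg and Wager (2021) and Gu (2026) balance residuals against a function class instead of relying on an accurate regression. Our forecasts follow defensive forecasting (Vovk et al. 2005) and decision calibration (Zhao et al. 2021, Noarov et al. 2023). Our outer iteration is a perceptron, as in Kalai and Sastry (2009). The lower bound uses the mixture method, with ideas from Robins et al. (2009) and Cai and Guo (2017).

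## 2. Problem Formulation

### 2.1. Forward and Inverse Optimization

A context is a pair $U=(A,S)$. The feature matrix $A\in\mathbb R^{d\times p}$ has operator norm $\|A\|\le1$, and $p\ge2$. The variable $S$ determines a known nonempty compact convex subset $\mathcal X(S)$ of the Euclidean unit ball. Integer programs are included by taking convex hulls. The joint law of $A$ and $S$ is unknown and arbitrary. All maps are assumed measurable, and vector norms are Euclidean.

For a cost vector $c$, the forward problem and its regularized version have values
$$
V_S(c)=\max_{x\in\mathcal X(S)}c^\top x,\qquad V_{S,\lambda}(c)=\max_{x\in\mathcal X(S)}\Big\{c^\top x-\frac\lambda2\|x\|^2\Big\},
$$
and solutions $x^\star(c;S)$ and $x^\star_\lambda(c;S)$. Both value functions are convex and 1-Lipschitz. Moreover, $0\le V_S-V_{S,\lambda}\le\lambda/2$ and $\nabla V_{S,\lambda}=x_\lambda^\star(\cdot\,;S)$.

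**Noisy Observations.** We observe independent copies $(U_i,Y_i)$, $i\le n$, of the following pair.

**Assumption 1 (Noisy Objective and Noisy Decisions).** For an unknown unit vector $\theta^\star\in\mathbb R^p$,
$$
Y=X+\xi,\qquad X\in\arg\max_{x\in\mathcal X(S)}(A\theta^\star+W)^\top x .
$$
The objective noise $W$ is independent of $U$ and has an unknown law $\nu$. Ties are broken arbitrarily. The measurement error satisfies $\mathbb E[e^{v^\top\xi}\mid U,W,X]\le e^{\sigma^2\|v\|^2/2}$ for all $v$, with $\sigma\ge0$ known. We write $\bar\sigma=\sqrt{1+\sigma^2}$.

The unit norm is a normalization, since rescaling $(\theta^\star,W)$ does not change the decisions. Either noise may be zero.

**Assumption 2 (Noise Scale).** $\mathbb P(\|W\|>R)\le1/n$ for a known $R\ge1$.

For example, $R=n^2$ is valid whenever $\mathbb E\|W\|\le n$. The law $\nu$ need not have a density, a mean or any symmetry.

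### 2.2. The Fenchel-Young Loss of the Noise

Define
$$
\Phi_S(c)=\int\big[V_S(c+w)-V_S(w)\big]\,\nu(dw).
$$
This function is convex and 1-Lipschitz. Its conjugate $\Omega_S$ is the unknown regularizer, and the corresponding FY loss is $L_S(c;y)=\Phi_S(c)+\Omega_S(y)-c^\top y\ge0$.

For unit vectors $\theta,\beta$, let $P_\theta=I-\theta\theta^\top$ and
$$\sin(\theta,\beta)=\|P_\theta\beta\|=\|\theta\theta^\top-\beta\beta^\top\|.$$
This quantity obeys the triangle inequality and is at most $\|\theta-\beta\|$. Write $s(\theta)=\sin(\theta,\theta^\star)$. We measure a candidate $\theta$ by its *index regret*
$$
J(\theta)=\mathbb E\big[\Phi_S(A\theta^\star)-\Phi_S(\bar A\theta^\star)\big],\qquad \bar A=\mathbb E[A\mid A\theta,S].
$$
It is the expected objective value lost by a decision maker who sees $A$ only through $A\theta$. The matrix $\bar A$ depends on $\theta$ and satisfies $\bar A\theta=A\theta$ and $\|\bar A\|\le1$.

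**Lemma 1.** *Under Assumption 1:*

1. *The mean decision $m(U)=\mathbb E[Y\mid U]$ is a subgradient of $\Phi_S$ at $A\theta^\star$.*
2. *$J(\theta)=\min_\psi\mathbb E\,L_S\big(A\theta^\star;\psi(A\theta,S)\big)$, where $\psi$ ranges over policies with values in the unit ball.*
3. *$0\le J(\theta)\le s(\theta)$.*

To recover $\theta^\star$, we ask that a wrong index lose something.

**Assumption 3 (Identification).** For some $\mu>0$, $J(\theta)\ge\mu\,s(\theta)^2$ for all unit vectors $\theta$.

By Lemma 1, $\mu\le1$. The next result gives two sufficient conditions.

**Proposition 1 (Sufficient Conditions).**

1. *Suppose that, given $S$, the law of $A$ is at least $\kappa$ times a probability law $Q_S$. Suppose also that under $Q_S$ the law of $A-A_0$ is invariant under right multiplication by orthogonal matrices, for some $A_0=A_0(S)$. Then $J\ge\mu s^2$ with*
$$\mu=\tfrac\kappa2\,\mathbb E_Q\big[\Phi_S(A\theta^\star)-\Phi_S(A_0\theta^\star)\big].$$
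2. *Suppose each $\Phi_S$ is $\alpha$-strongly convex on the unit ball, and $\mathbb E\|(A-\bar A)\theta^\star\|^2\ge\kappa\, s(\theta)^2$ for all $\theta$. Then $J\ge\mu s^2$ with $\mu=\alpha\kappa/2$.*

Part 1 covers every design whose conditional density is bounded below on a Frobenius ball. In that case $\mu>0$ unless the mean decision is constant on the interior of that ball for almost every $S$. The modulus need not decay with the dimension. If $\mathcal X$ is the unit ball, $d\ge\max(p,4)$, and $Q_S$ is uniform on matrices with orthonormal columns, then one can take $\mu=\kappa\,\mathbb P(\|W\|\le1)/10$ (Section EC.1).

**Remark 1 (Intercepts).** A constant term in the cost cannot be separated from a shift of $\nu$. Costs of the form $\theta+u$, used in several examples of Li et al. (2025), are therefore not identified when $\nu$ is unrestricted. Assumption 3 concerns features that vary.

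## 3. Inverse Optimization with Imputed Features

### 3.1. A Score That Does Not Need the Regularizer

The FY gradient $A^\top(x_\lambda^\star(A\theta;S)-Y)$ has mean zero at the truth if the regularizer is right. We replace it by the score
$$
g(\theta)=P_\theta\,\frac1n\sum_{i=1}^n(A_i-M_i)^\top Y_i,\tag{1}
$$
where $M_i=M_i(\theta)$ is an imputed feature matrix. Write $m_i=m(U_i)$. Lemma 1 gives
$$
m_i^\top(A_i-M_i)\theta^\star\ \ge\ \Phi_{S_i}(A_i\theta^\star)-\Phi_{S_i}(M_i\theta^\star).\tag{2}
$$
With $M_i=\bar A_i$, this yields $\mathbb E[\theta^{\star\top}g(\theta)]\ge J(\theta)$, so the score points toward $\theta^\star$. We cannot rely on estimating $\bar A$, since it is an arbitrary regression function. However, (2) shows that it suffices to make $\sum_i\Phi_{S_i}(M_i\theta^\star)$ not much larger than $\sum_i\Phi_{S_i}(\bar A_i\theta^\star)$.

We evaluate the score on a grid. Let $\rho=n^{-2}$ and
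$$
\mathcal N=\big\{z/\|z\|:\ z\in(\rho/\sqrt p)\mathbb Z^p,\ 0<\|z\|\le2\big\}.
$$
*Rounding* a unit vector means rounding its coordinates to this lattice and then normalizing. This moves it by at most $\rho$. Comparing volumes gives $|\mathcal N|\le(11n^2)^p$.

**Definition 1.** The score is *$\epsilon$-accurate* if, for every $\theta\in\mathcal N$,
$$
\|g(\theta)\|\le3,\qquad \theta^{\star\top}g(\theta)\ge J(\theta)-\epsilon\,s(\theta)-\epsilon^2 .
$$

The score defines the confidence set
$$
\mathcal C_\epsilon=\big\{\beta:\ \|\beta\|=1,\ \ \beta^\top g(\theta)\ge-\epsilon\sin(\theta,\beta)-\epsilon^2\ \text{ for all }\theta\in\mathcal N\big\}.
$$
It also gives a point estimate that needs only $n^2+1$ evaluations.

> **Algorithm 1 (Inverse Optimization with Imputed Features)**
>
> 1. Set $v_0=0$ and $T=n^2$.
> 2. For $t=1,\dots,T$, let $\theta_t$ be the rounding of $v_{t-1}/\|v_{t-1}\|$, or any grid point if $v_{t-1}=0$. Set $v_t=v_{t-1}+g(\theta_t)$.
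> 3. Let $\tilde\theta$ be a top unit eigenvector of $\sum_t\theta_t\theta_t^\top$.
> 4. Let $\theta_0$ be the rounding of a unit vector orthogonal to $\tilde\theta$. Return $\hat\theta\in\{\pm\tilde\theta\}$ with $\hat\theta^\top g(\theta_0)\ge0$.

**Proposition 2 (Accurate Scores Suffice).** *Suppose the score is $\epsilon$-accurate, with $4/\sqrt n\le\epsilon\le1$.*

1. *$\theta^\star\in\mathcal C_\epsilon$, and $\frac1T\sum_tJ(\theta_t)\le3\epsilon$.*
2. *Under Assumption 3, every $\beta\in\mathcal C_\epsilon$ satisfies $\|\beta-\theta^\star\|\le7\epsilon/\mu$.*
3. *Under Assumption 3, $\min_\pm\|\pm\hat\theta-\theta^\star\|\le6\epsilon/\mu$. If also $\epsilon\le\mu^2/50$, then $\|\hat\theta-\theta^\star\|\le6\epsilon/\mu$.*

### 3.2. Imputation by Forecasting

Let $\mathcal W$ be a $1/n$-net of the ball of radius $R$ in $\mathbb R^d$, with $|\mathcal W|\le(3Rn)^d$. For a confidence parameter $\delta\in(0,1)$, put
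$$
K=2p\log(11n^2)+d\log(3Rn)+\log(3/\delta),\qquad\lambda=1/n,\qquad\eta=\sqrt{K/(2n)}.
$$

> **Algorithm 2 (Imputation at $\theta\in\mathcal N$)**
>
> Let $\mathcal E=\{(\beta,w)\in\mathcal N\times\mathcal W:\sin(\theta,\beta)>0\}$. For $i=1,\dots,n$:
>
> 1. Form the probability weights $q_i(\beta,w)\propto\exp\big(\eta\sum_{l<i}z_l(\beta,w)\big)$ on $\mathcal E$.
> 2. Let $M_i$ be the solution of least Frobenius norm of the convex program
> $$\min_M\ \sum_{(\beta,w)\in\mathcal E}\frac{q_i(\beta,w)}{\sin(\theta,\beta)}\,V_{S_i,\lambda}(M\beta+w)\quad\text{s.t.}\quad M\theta=A_i\theta,\ \ \|M\|\le1 .$$
> 3. Record $z_i(\beta,w)=x_\lambda^\star(M_i\beta+w;S_i)^\top(M_i-A_i)\beta\,/\sin(\theta,\beta)$.

Each pair $(\beta,w)$ represents a possible decision maker. The number $z_i(\beta,w)$ measures how much $M_i$ overstates that decision maker's value. Step 2 chooses the most pessimistic matrix consistent with the index, giving more weight to those whose value was overstated before. The matrix $M_i$ depends on $A_i$ only through $A_i\theta$, which prevents it from copying $A_i$ and erasing the signal.

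### 3.3. Imputation by Sorting

For independent rows we use a simpler rule. Let $a_i^{(j)}$ be row $j$ of $A_i$. For each $j$, sort the observations by $a_i^{(j)}\theta$, breaking ties with independent uniform marks $\omega_{ij}$ that are drawn once. Let $\pi_j(i)$ be the successor of $i$ in this order, where the last observation is followed by the first. Row $j$ of $M_i$ is $a^{(j)}_{\pi_j(i)}$. This rule uses neither $R$ nor the feasible regions.

## 4. Theoretical Analysis

In this section, we bound the parameter error, show that the bound is tight, and then treat computation. All proofs are in the e-companion.

### 4.1. Parameter Error, Decision Error and Regret

**Theorem 1 (Upper Bound).** *Suppose Assumptions 1 and 2 hold and*
$$\epsilon:=13\,\bar\sigma\sqrt{K/n}\le1 .$$
*With probability at least $1-\delta$, the score built from Algorithm 2 is $\epsilon$-accurate. On this event $\theta^\star\in\mathcal C_\epsilon$. If Assumption 3 also holds, then on the same event*
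$$
\sup_{\beta\in\mathcal C_\epsilon}\|\beta-\theta^\star\|\le\frac{91\,\bar\sigma}{\mu}\sqrt{\frac{2p\log(11n^2)+d\log(3Rn)+\log(3/\delta)}{n}},
$$
*and Algorithm 1 has the guarantee of Proposition 2(3).*

The bound involves the number of possible noise *values* on a grid, although the unknown object is a *distribution* over those values. Beyond $\mu$, it does not depend on the number of vertices or the curvature of the feasible regions.

We next turn to decisions. Let $x^\star=x^\star(A\theta^\star;S)$ and $x_\beta=x^\star(A\beta;S)$. Following Li et al. (2025), define
$$D(\beta,\theta^\star)=\mathbb E\|x_\beta-x^\star\|^2,\qquad\operatorname{Reg}(\beta,\theta^\star)=\mathbb E\big[(A\theta^\star)^\top(x^\star-x_\beta)\big].$$
When $\mathbb EW=0$, this is the regret against the best policy based on the context.

**Corollary 1 (Decision Error and Regret).** *Under the conditions of Theorem 1 and Assumption 3, put $r=7\epsilon/\mu$. With probability at least $1-\delta$, every $\beta\in\mathcal C_\epsilon$ has $\operatorname{Reg}(\beta,\theta^\star)\le2r$. Suppose further that, for each $t>0$, with probability at least $1-C_0t$ all costs within distance $t$ of $A\theta^\star$ have the same unique solution. Then on the same event $D(\beta,\theta^\star)\le4C_0r$ and $\operatorname{Reg}(\beta,\theta^\star)\le2C_0r^2$.*

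### 4.2. A Matching Lower Bound

The term $d\log R$ arises from a union bound over $\mathcal W$. The next theorem shows that no estimator avoids it.

**Theorem 2 (Lower Bound).** *There are universal constants $c,C>0$ with the following property. Let $p\ge2$, $d\ge3$, $R\ge n\ge C$ and $0<\mu\le1/(32p)$, and suppose*
$$C\log n\le d\log R\le n\mu^2 .$$
*Then there is a known family of polytopes $\mathcal X(\cdot)$ such that every estimator $\hat\theta$ satisfies*
$$
\sup\ \mathbb P\left(\|\hat\theta-\theta^\star\|\ge\frac{c}{p\,\mu}\sqrt{\frac{d\log R}{n}}\right)\ge\frac38 .
$$
*The supremum is over instances that satisfy Assumptions 1 and 3, with $\|W\|\le R$ and independent $\xi\sim N(0,I_d)$.*

For fixed $p$, Theorems 1 and 2 show that the minimax error in this range has order
$$\mu^{-1}\sqrt{d\log R/n}.$$
(If $\epsilon>1$, the upper bound holds for any unit vector.) Taking $d\log R=n\mu^2$ shows that some control of the noise scale is necessary for uniform consistency. The hard instances use both kinds of noise and context-dependent polytopes with many vertices. Particular feasible regions may allow better rates.

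### 4.3. Polynomial Time for Independent Rows

**Theorem 3 (Sorting).** *Suppose Assumption 1 holds, and $S$ and the rows of $A$ are mutually independent. Let $K'=2p\log(11n^2)+\log(3/\delta)$, and suppose*
$$\epsilon':=(6\sqrt d+4\bar\sigma)\sqrt{K'/n}\le1.$$
*With probability at least $1-\delta$, the score built by sorting is $\epsilon'$-accurate. In particular, under Assumption 3 and $\epsilon'\le\mu^2/50$, Algorithm 1 returns $\hat\theta$ with $\|\hat\theta-\theta^\star\|\le6\epsilon'/\mu$. It uses $O(n^3d(p+\log n))$ arithmetic operations and one $p\times p$ eigenvector computation.*

The rows may have different unknown laws, and the coordinates of $W$ may be arbitrarily dependent. Assumption 2 is not needed.

## 5. Conclusion

In this paper, we determine the statistical cost of objective noise with an unknown distribution. For a fixed number of parameters, under quadratic identification and in the setting of Theorem 2, the minimax error has order $\mu^{-1}\sqrt{d\log R/n}$. The upper bound comes from imputing features instead of learning the FY regularizer. We have not determined the sharp dependence on $p$, and our polynomial-time guarantee requires independent rows.

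---

# E-Companion

## EC.1. Proofs for Section 2

**Proof of Lemma 1.** (1) Optimality of $X$ gives, for every $c$,
$$V_S(c+W)\ge V_S(A\theta^\star+W)+X^\top(c-A\theta^\star).$$
Subtract $V_S(W)$ from both sides and condition on $U$. The sub-Gaussian condition forces $\mathbb E[\xi\mid U]=0$, so $\mathbb E[X\mid U]=m(U)$.

(2) For $\psi=\psi(A\theta,S)$,
$$\mathbb E[\Omega_S(\psi)-\psi^\top A\theta^\star]=\mathbb E[\Omega_S(\psi)-\psi^\top\bar A\theta^\star]\ge-\mathbb E\,\Phi_S(\bar A\theta^\star).$$
Equality holds when $\psi\in\partial\Phi_S(\bar A\theta^\star)$.

(3) Part 2 gives $J\ge0$. Since $(A-\bar A)\theta=0$,
$$J(\theta)\le\mathbb E\|(A-\bar A)P_\theta\theta^\star\|\le\big(\mathbb E\|AP_\theta\theta^\star\|^2\big)^{1/2}\le s(\theta).\qquad\square$$

**Proof of Proposition 1.** (1) The loss in Lemma 1(2) is nonnegative. Hence $J\ge\kappa J_Q$, where $J_Q$ is the index regret when $A$ has conditional law $Q_S$.

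Under $Q$, invariance under the reflection $2\theta\theta^\top-I$ gives $\bar A=A_0+(A-A_0)\theta\theta^\top$. Put $t=|\theta^\top\theta^\star|$ and $Z=(A-A_0)\theta^\star$. Given $S$, invariance shows that $\bar A\theta^\star$ has the law of $A_0\theta^\star+tZ$. The function $F(u)=\mathbb E_Q\Phi_S(A_0\theta^\star+uZ)$ is convex, and $F(1)\ge F(0)$ by Jensen's inequality. Therefore
$$J_Q(\theta)=F(1)-F(t)\ge(1-t)\big(F(1)-F(0)\big)\ge\tfrac12s(\theta)^2\big(F(1)-F(0)\big).$$

(2) Apply the conditional Jensen inequality to $\Phi_S(c)-\frac\alpha2\|c\|^2$. $\square$

**The two examples.** If $Q_S$ is uniform on a Frobenius ball, then $Z$ has a $d$-dimensional ball as its support. Thus $F(1)=F(0)$ forces $\Phi_S$ to be affine there for almost every $S$. By Lemma 1(1), the mean decision is then constant in the interior.

In the second example, $A_0=0$ and $Z$ is uniform on the unit sphere. The function $w\mapsto\mathbb E\|Z+w\|-\|w\|$ is nonnegative, radial and nonincreasing in $\|w\|$. We use $\sqrt{1+z}\ge1+z/2-z^2/2$ for $z\ge-1$. At $\|w\|=1$ the function equals
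$$\mathbb E\sqrt{2+2Z_1}-1\ge\sqrt2\Big(1-\frac1{2d}\Big)-1\ge\frac15 .$$
So $F(1)-F(0)\ge\mathbb P(\|W\|\le1)/5$.

## EC.2. Proof of Proposition 2

Recall that $\theta^\top g(\theta)=0$ and $\epsilon^2\ge16/n$. In particular, $n\ge16$.

**Part 1.** Since $J\ge0$, accuracy gives $\theta^\star\in\mathcal C_\epsilon$.

In Algorithm 1, $|v_{t-1}^\top g(\theta_t)|\le3\rho\|v_{t-1}\|\le9\rho T=9$. Thus $\|v_t\|^2\le\|v_{t-1}\|^2+27$, and $\|v_T\|/T\le\sqrt{27}/n\le\epsilon^2$. Summing the accuracy inequality over $t$ and using $\theta^{\star\top}v_T\le\|v_T\|$ gives
$$
\frac1T\sum_tJ(\theta_t)\le\epsilon\bar s+2\epsilon^2\le3\epsilon,\qquad\text{where }\bar s^2=\frac1T\sum_ts(\theta_t)^2.\tag{EC.1}
$$

**Part 2.** Let $\beta\in\mathcal C_\epsilon$ and $\Delta=\|\beta-\theta^\star\|/2$. Let $u$ be the direction of $\beta+\theta^\star$, or any unit vector orthogonal to $\theta^\star$ if $\beta=-\theta^\star$. Then $\sin(u,\beta)=\sin(u,\theta^\star)=\Delta$.

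Let $\theta$ be the rounding of $u$, and put $s=s(\theta)$. Then $\Delta\le s+\rho$ and $\sin(\theta,\beta)\le s+2\rho$. Also,
$$(\beta+\theta^\star)^\top g(\theta)\le2\,|(u-\theta)^\top g(\theta)|\le6\rho.$$
Adding the accuracy inequality to the inequality that defines $\mathcal C_\epsilon$ yields
$$\mu s^2\le2\epsilon s+2\epsilon^2+8\rho\le2\epsilon s+3\epsilon^2 .$$
As $\mu\le1$, the number $x=\mu s/\epsilon$ satisfies $x^2\le2x+3$, so $x\le3$. Hence $2\Delta\le6\epsilon/\mu+2\rho\le7\epsilon/\mu$.

**Part 3.** By (EC.1), $\mu\bar s^2\le\epsilon\bar s+2\epsilon^2$. As $\mu\le1$, this gives $\bar s\le2\epsilon/\mu$. The vector $\tilde\theta$ minimizes $\beta\mapsto\frac1T\sum_t\sin^2(\theta_t,\beta)$, so its value is at most $\bar s^2$. Averaging the triangle inequality over $t$ gives $s(\tilde\theta)\le2\bar s$. Thus one of $\pm\tilde\theta$, say $\theta^+$, satisfies
$$\|\theta^+-\theta^\star\|\le\sqrt2\,s(\tilde\theta)\le6\epsilon/\mu.$$

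If $\epsilon\le\mu^2/50$, this distance is at most $0.12\mu$. Then $|\theta_0^\top\theta^\star|\le0.12+\rho$, so $s(\theta_0)^2\ge0.98$. Therefore
$$\theta^{+\top}g(\theta_0)\ge0.98\mu-2\epsilon-3(0.12\mu)>0,$$
and Step 4 returns $\theta^+$. $\square$

## EC.3. Proofs of Theorem 1 and Corollary 1

Let $\bar g(\theta)$ be the score (1) with $m_i$ in place of $Y_i$.

**Lemma EC.1 (Observation Noise).** *Let $n\ge2$ and $K_0>0$. Suppose the matrices $M_i(\theta)$ have norm at most 1 and depend only on the contexts and on independent randomness. Then $\|\bar g(\theta)\|\le2$. With probability at least $1-|\mathcal N|^2e^{-K_0}$, every $\theta\in\mathcal N$ satisfies*
$$\|g(\theta)-\bar g(\theta)\|\le4\bar\sigma\sqrt{K_0/n},\qquad\big|\theta^{\star\top}(g(\theta)-\bar g(\theta))\big|\le4\bar\sigma\, s(\theta)\sqrt{K_0/n}.$$

*Proof.* The bound on $\bar g$ follows from $\|m_i\|\le1$. Condition on the contexts and the independent randomness. By Hoeffding's lemma and Assumption 1, the vectors $Y_i-m_i$ are independent and sub-Gaussian with variance proxy $\bar\sigma^2$.

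For $\theta,\beta\in\mathcal N$, the variable $\beta^\top(g(\theta)-\bar g(\theta))$ therefore has variance proxy $4\bar\sigma^2/n$. It exceeds $\bar\sigma\sqrt{8K_0/n}$ with probability at most $e^{-K_0}$. Take a union bound and use $\max_{\beta\in\mathcal N}\beta^\top v\ge\frac34\|v\|$. This proves the first inequality. The second follows because $g(\theta)-\bar g(\theta)$ is orthogonal to $\theta$. $\square$

**Proof of Theorem 1.** Put $\epsilon_0=\sqrt{8K/n}$, so that $2\epsilon_0\le\epsilon\le1$. Fix $\theta\in\mathcal N$, and write $s=s(\theta)$ and $\bar A_i=\mathbb E[A_i\mid A_i\theta,S_i]$. For $e=(\beta,w)\in\mathcal E$, let $x_i(e)=x_\lambda^\star(M_i\beta+w;S_i)$.

*Step 1: No decision maker's value is overstated on average.* Since $(M_i-A_i)\theta=0$, we have $\|(M_i-A_i)\beta\|\le2\sin(\theta,\beta)$. Hence $|z_i(e)|\le2$.

The matrix $A_i$ is feasible in Step 2 of Algorithm 2. The first-order optimality condition at $M_i$, in the direction $A_i-M_i$, reads
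$$\sum_eq_i(e)z_i(e)\le0.$$
By Hoeffding's lemma, $\sum_eq_i(e)\exp(\eta z_i(e))\le\exp(2\eta^2)$. Multiplying over $i$ gives
$$\sum_e\exp\Big(\eta\sum_iz_i(e)\Big)\le|\mathcal E|\exp(2n\eta^2).$$
Since $\log|\mathcal E|\le K$, every $e\in\mathcal E$ satisfies
$$\frac1n\sum_iz_i(e)\le\frac{K}{n\eta}+2\eta=\epsilon_0.\tag{EC.2}$$

*Step 2: Comparison with the conditional mean.* Let $\mathcal F_{i-1}$ be generated by $U_1,\dots,U_{i-1}$, $A_i\theta$ and $S_i$. Then $x_i(e)$ is $\mathcal F_{i-1}$-measurable and $\mathbb E[A_i\mid\mathcal F_{i-1}]=\bar A_i$. So the variables
$$\zeta_i(e)=x_i(e)^\top(A_i-\bar A_i)\beta\,/\sin(\theta,\beta)$$
are martingale differences bounded by 2. Apply Azuma's inequality and a union bound over at most $|\mathcal N|^2|\mathcal W|$ triples $(\theta,\beta,w)$. With probability at least $1-\delta/3$, all of them satisfy $\frac1n\sum_i\zeta_i(e)\le\epsilon_0$.

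Convexity of $V_{S_i,\lambda}$ gives
$$V_{S_i,\lambda}(M_i\beta+w)-V_{S_i,\lambda}(\bar A_i\beta+w)\le x_i(e)^\top(M_i-\bar A_i)\beta=\sin(\theta,\beta)\big(z_i(e)+\zeta_i(e)\big).$$
For unit $\beta$ and any $w$, define
$$f(\beta,w)=\frac1n\sum_i\big[V_{S_i}(M_i\beta+w)-V_{S_i}(\bar A_i\beta+w)\big].$$
Together with (EC.2), we obtain
$$f(\beta,w)\le2\epsilon_0\sin(\theta,\beta)+\frac1{2n}\qquad\text{on }\mathcal N\times\mathcal W.$$
This includes pairs with $\sin(\theta,\beta)=0$, for which $f=0$.

*Step 3: Integration over the noise.* The function $f$ is 2-Lipschitz in each argument and bounded by 2. For $\|w\|\le R$, approximating $(\theta^\star,w)$ on the grid gives
$$f(\theta^\star,w)\le2\epsilon_0(s+\rho)+\frac1{2n}+2\rho+\frac2n\le2\epsilon_0s+\frac6n.$$
Integrate against $\nu$. By Assumption 2, the set $\{\|w\|>R\}$ contributes at most $2/n$. Thus
$$\frac1n\sum_i\big[\Phi_{S_i}(M_i\theta^\star)-\Phi_{S_i}(\bar A_i\theta^\star)\big]\le2\epsilon_0s+\frac8n.\tag{EC.3}$$

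*Step 4: The signal.* The variables $\Phi_{S_i}(A_i\theta^\star)-\Phi_{S_i}(\bar A_i\theta^\star)$ are independent, lie in $[-2s,2s]$, and have mean $J(\theta)$. By Hoeffding's inequality, with probability at least $1-\delta/3$, their average is at least $J(\theta)-\epsilon_0s$ for all $\theta\in\mathcal N$.

Since $(A_i-M_i)P_\theta=A_i-M_i$, inequalities (2) and (EC.3) now give
$$\theta^{\star\top}\bar g(\theta)\ge J(\theta)-3\epsilon_0s-8/n.$$
Finally, apply Lemma EC.1 with $K_0=K$. Its event fails with probability at most $\delta/3$. We have $3\epsilon_0+4\bar\sigma\sqrt{K/n}\le\epsilon$, $\ 8/n\le\epsilon^2$ and $\|g(\theta)\|\le2+\epsilon\le3$. So the score is $\epsilon$-accurate, and Proposition 2 gives the remaining claims. $\square$

**Proof of Corollary 1.** By Theorem 1, $\|A\beta-A\theta^\star\|\le r$. Optimality of $x_\beta$ gives
$$(A\theta^\star)^\top(x^\star-x_\beta)\le(A\theta^\star-A\beta)^\top(x^\star-x_\beta)\le r\|x^\star-x_\beta\|.$$
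The last norm is at most 2. Under the additional condition, it is nonzero with probability at most $C_0r$. All three bounds follow. $\square$

## EC.4. Proof of Theorem 2

The construction hides a small set of noise values that shifts the mean decision by an amount depending on $S$. The features are correlated with this shift, so that it cancels a change in the parameter.

**Step 1: The polytopes.** Put
$$\gamma=8p\mu\le\tfrac14,\qquad\tau=\frac1{8\sqrt n},\qquad r=8R^{-1/4},\qquad\Lambda=\frac{d\log R}{48}.$$
For $C$ large, we have $r\le R^{-1/8}$, $\ 5\le\Lambda\le n$ and $e^\Lambda\ge22n^2$. Let $k$ be the smallest odd integer with $k\ge3n/\Lambda$. Then $k\le5n/\Lambda\le n$. Let $B=\lceil20ke^\Lambda\rceil$ and $N=kB$, so that $N+1\le22k^2e^\Lambda\le e^{2\Lambda}$.

By a volume argument, the unit ball of $\mathbb R^{d-2}$ contains an $r$-separated set of size at least $r^{-(d-2)}\ge R^{d/24}=e^{2\Lambda}$. Lifting it to a hemisphere gives unit vectors $u_0,\dots,u_N\in\mathbb R^{d-1}$ with $u_j^\top u_l\le1-r^2/2$ for $j\ne l$.

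Let $S$ be uniform on $\{\pm1\}^N$, and let
$$\mathcal X(S)=\operatorname{conv}\Big(\big\{(\pm\tfrac12,\tau u_0)\big\}\cup\big\{(-\tfrac12S_j,\tau u_j):1\le j\le N\big\}\Big).$$
The matrix $A$ has first row $a^\top$, where $a$ is a unit vector in $\mathbb R^p$. Its other rows are zero. Write $y\in\{\pm1\}$ for twice the first coordinate of the chosen vertex.

For a systematic cost $(c_1,0)$ with $|c_1|\le1$, we use three types of noise. All have norm at most $R$.

- **Type I:** $W=(W_1,Ru_0/2)$, with $W_1$ uniform on $[-1,1]$. Then $y=\operatorname{sign}(c_1+W_1)$, which has mean $c_1$.
- **Type II:** the same, with $W_1$ uniform on $\{\pm2\}$. Then $y$ has mean zero.
- **Type $j$, for $1\le j\le N$:** $W=(0,Ru_j/2)$. Vertex $j$ beats every other vertex by at least $R\tau r^2/4-1=2\sqrt{R/n}-1>0$. So $y=-S_j$.

**Step 2: The instances.** In the null instance, $\theta^\star=e_1$, and $a$ is uniform on the sphere and independent of $S$. The noise has Type I with probability $\gamma$ and Type II otherwise. Thus $\mathbb E[y\mid a,S]=\gamma a_1$.

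Split $\{1,\dots,N\}$ into $k$ blocks of size $B$. Let $H$ contain one index from each block, and put
$$\bar S_H=\frac1k\sum_{j\in H}S_j,\qquad\psi_H=\operatorname{sign}(\bar S_H),\qquad b=\mathbb E|\bar S_H|,\qquad t=\frac b{4\gamma}.$$
We have $\mathbb E\bar S_H^2=1/k$ and $\mathbb E\bar S_H^4\le3/k^2$. Hölder's inequality then gives $(3k)^{-1/2}\le b\le k^{-1/2}$. Since $d\log R\le n\mu^2$, it follows that $t\le1$. Let $\gamma'=\gamma\sqrt{1+t^2}<1/2$.

Instance $H$ is defined as follows.

- The parameter is $\theta^\star=(e_1+te_2)/\sqrt{1+t^2}$.
- Given $S$, the vector $a$ has density $1+\frac12a_2\psi_H$ with respect to the uniform law.
- With probability $\frac12$, the noise has Type $j$ with $j$ uniform on $H$. It has Type I with probability $\gamma'$, and Type II otherwise.

In this instance,
$$\mathbb E[y\mid a,S]=\gamma a_1+\gamma ta_2-\tfrac12\bar S_H.$$

We now verify Assumption 3. On $[-1,1]$, the map $c_1\mapsto\Phi_S((c_1,0))$ has derivative equal to half the mean of $y$. It therefore equals $\gamma'c_1^2/4$ plus an affine function, with $\gamma$ in place of $\gamma'$ in the null instance. Hence
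$$J(\theta)\ge\frac\gamma4\,\mathbb E\operatorname{Var}(a^\top\theta^\star\mid a^\top\theta,S).$$
For uniform $a$, the expected conditional variance is $s(\theta)^2/p$. It is a minimum of mean squared errors, so a density of at least $\frac12$ reduces it by at most half. Thus $J(\theta)\ge\gamma s(\theta)^2/(8p)=\mu s(\theta)^2$ in every instance.

**Step 3: One observation.** Let $P_0$ and $P_H$ be the laws of $(a,S,y)$. Their likelihood ratio is
$$\mathcal L_H=\Big(1+\tfrac12a_2\psi_H\Big)\Big(1+\frac{y\,(\gamma ta_2-\bar S_H/2)}{1+\gamma ya_1}\Big).$$
The second factor is a ratio of probabilities whose denominator is at least $3/8$. So $0\le\mathcal L_H\le4$ and $\mathbb E_0\mathcal L_H^2\le4$.

Under $P_0$, the variable $S$ is independent of $(a,y)$. Averaging over $S$ gives
$$\mathbb E_S\mathcal L_H=1+\frac{ya_2(\gamma t-b/4)}{1+\gamma ya_1}=1\qquad\text{for every }(a,y).$$

For fixed $(a,y)$, the ratio $\mathcal L_H$ is a symmetric function of $(S_j)_{j\in H}$, and this function is the same for every $H$. Expand it in the orthonormal basis of products of the $S_j$. Let $\phi_l$ be the common coefficient of the products of degree $l$, so that $\phi_0=1$. If $|H\cap H'|=o$, then
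$$\mathbb E_S[\mathcal L_H\mathcal L_{H'}]=1+\sum_{l\ge1}\binom ol\phi_l^2\le1+\frac ok\sum_{l\ge1}\binom kl\phi_l^2=1+\frac ok\big(\mathbb E_S\mathcal L_H^2-1\big).$$
Consequently, $\mathbb E_0[\mathcal L_H\mathcal L_{H'}]\le1+3o/k$.

**Step 4: The full sample.** Draw $H$ and $H'$ independently and uniformly, so that $o\sim\operatorname{Binomial}(k,1/B)$. The mixture $\bar P=\mathbb E_HP_H^{\otimes n}$ satisfies
$$1+\chi^2(\bar P\,\|\,P_0^{\otimes n})\le\mathbb E\,e^{3no/k}\le\big(1+e^\Lambda/B\big)^k\le e^{1/20}.$$
Its total variation distance from $P_0^{\otimes n}$ is therefore at most $\frac12\sqrt{e^{1/20}-1}<\frac18$.

The actual observation is $Y_i=(y_i/2,\tau u_{j_i})+\xi_i$ for some index $j_i$. Compare it with $(y_i/2,0)+\xi_i$, which is the same randomization of $(a_i,S_i,y_i)$ in every instance. Given the contexts and the chosen vertices, the two samples have Kullback-Leibler divergence $n\tau^2/2$. By Pinsker's inequality, their total variation distance is at most $\tau\sqrt n/2=1/16$. The actual data under the null and under the mixture are thus within total variation distance $\frac1{16}+\frac18+\frac1{16}=\frac14$.

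The two parameter values are at distance at least
$$\frac t{\sqrt2}\ge\frac1{32p\mu}\sqrt{\frac{\Lambda}{30n}}.$$
The error probabilities of any test between the null and the mixture sum to at least $3/4$. So every estimator errs by at least half this distance, with probability at least $3/8$, in the null instance or in some instance $H$. $\square$

## EC.5. Proof of Theorem 3

The support of $A$ is the product of the supports of its rows. So every matrix assembled from these supports has norm at most 1, and in particular $\|M_i\|\le1$. Let $\ell_j(v)$ be the maximum of $|av|$ over rows $a$ in the $j$th support. Then $\sum_j\ell_j(v)^2\le\|v\|^2$, which gives
$$\sum_j\ell_j(v)\le\sqrt d\,\|v\|.\tag{EC.4}$$
Fix $\theta\in\mathcal N$, and put $s=s(\theta)$ and $v=P_\theta\theta^\star=\theta^\star-(\theta^\top\theta^\star)\theta$. Then
$$\theta^{\star\top}\bar g(\theta)=\frac1n\sum_j\sum_im_{ij}\big(a_i^{(j)}-a^{(j)}_{\pi_j(i)}\big)v.\tag{EC.5}$$

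**Step 1: The indices nearly match.** For each $j$, the sum $\sum_i|(a_i^{(j)}-a_{\pi_j(i)}^{(j)})\theta|$ is twice the range of the sorted values, so it is at most $4\ell_j(\theta)$. By (EC.4), replacing $v$ by $\theta^\star$ changes (EC.5) by at most $4\sqrt d/n$.

**Step 2: The mean.** By exchangeability, the law of $a^{(j)}_{\pi_j(i)}$ does not depend on $i$. Since $\pi_j$ is a permutation, averaging over $i$ shows that it is the law of row $j$ of $A$. Different rows of $M_i$ are built from independent data, which are also independent of $S_i$. Thus $(M_i,S_i)$ has the law of $(A,S)$.

Let $\mathcal G$ be generated by all the $S_l$, all the indices $A_l\theta$, and the marks. Given $\mathcal G$, the permutations are fixed and the $nd$ rows are independent. Each row follows its conditional law given its own index. Since $\pi_j(i)\ne i$, the matrix $M_i$ is conditionally independent of $U_i$. Moreover, $\bar M_i=\mathbb E[M_i\mid\mathcal G]$ is the same row-by-row function of $M_i\theta$ as $\bar A$ is of $A\theta$. So $(\bar M_i,S_i)$ has the law of $(\bar A,S)$. By Lemma 1(1),
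$$\mathbb E\big[m_i^\top(A_i-M_i)\theta^\star\big]=\mathbb E\big[m_i^\top(A_i-\bar M_i)\theta^\star\big]\ge\mathbb E\big[\Phi_{S_i}(A_i\theta^\star)-\Phi_{S_i}(\bar M_i\theta^\star)\big]=J(\theta).$$
With Step 1, this gives $\mathbb E[\theta^{\star\top}\bar g(\theta)]\ge J(\theta)-4\sqrt d/n$.

**Step 3: Concentration.** Replace one context and its marks. In each row $j$, at most three terms of (EC.5) change: its own term, and those of its old and new predecessors. They change by at most $4\ell_j(v)$, $2\ell_j(v)$ and $2\ell_j(v)$, respectively. By (EC.4), the whole expression changes by at most $8\sqrt d\,s/n$.

McDiarmid's inequality and a union bound show that, with probability at least $1-\delta/3$, every $\theta\in\mathcal N$ satisfies
$$\theta^{\star\top}\bar g(\theta)\ge J(\theta)-s\sqrt{32dK'/n}-4\sqrt d/n.$$
Apply Lemma EC.1 with $K_0=K'$. Since $\sqrt{32}\le6$ and $4\sqrt d/n\le\epsilon'^2$, the score is $\epsilon'$-accurate with probability at least $1-\delta$. Proposition 2 gives the error bound.

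**Step 4: Running time.** Each of the $n^2+1$ evaluations of the score takes $O(nd(p+\log n))$ operations. Forming $\sum_t\theta_t\theta_t^\top$ takes $O(n^2p^2)$ operations. This is within the stated bound, because $\epsilon'\le1$ implies $p\le n$. $\square$
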